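# A faster interior-point algorithm for dense semidefinite least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a randomized feasible primal-dual interior-point algorithm for semidefinite least-squares problems (SDLS) with $m$ linearly independent constraints on a matrix of order $n$. It starts from a strictly feasible point near the central path, with barrier parameter $\mu_0$, and takes full Nesterov-Todd steps whose right-hand sides are corrected using sampled entries of the data. For $m=n^a$, $1\le a\le2$, it reaches a duality gap $\varepsilon$ in $\mathcal O(\max\{n^{1/4},(m/n)^{1/2}\}\log(n\mu_0/\varepsilon))$ iterations, compared with $\mathcal O(\sqrt n\log(n\mu_0/\varepsilon))$ for the algorithm of Daili and Achache. The expected total cost is $n^{a+2+\max\{1/4,\,a^2/8\}+o(1)}$ operations, times a polylogarithmic factor in $\mu_0/\varepsilon$ and the condition number of the starting matrix. This count is in real arithmetic, charges a spectral decomposition as a matrix product, and uses the 2026 bounds for rectangular matrix multiplication. For $a\ge\sqrt2$ the exponent is that of the best known bound for forming a single Newton system exactly. The result also covers linear semidefinite optimization, where the exponent is smaller than that of Song and Zhang for every $1<a<2$.

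*Keywords:* semidefinite least-squares problem; interior-point method; randomized algorithm; polynomial complexity

*MSC 2020:* 65K05, 90C22, 90C25, 90C51

## 1. Introduction

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n\ge2$, with inner product $A\bullet B=\operatorname{Tr}(AB)$. Given $C,A_1,\dots,A_m\in\mathbb S^n$, $b\in\mathbb R^m$ and $\gamma\in\{0,1\}$, we study the problem

$$(\mathcal P)\qquad p^*=\min_X\ f(X)=\frac\gamma2\|X\|_F^2-C\bullet X\quad\text{s.t. }A_i\bullet X=b_i,\ i=1,\dots,m,\quad X\succeq0,$$

together with its dual

$$(\mathcal D)\qquad \max_{X,y,Z}\ b^\top y-\frac\gamma2\|X\|_F^2\quad\text{s.t. }\gamma X-Z-\sum_{i=1}^my_iA_i=C,\quad Z\succeq0.$$

For $\gamma=1$, the objective differs from $\frac12\|X-C\|_F^2$ by a constant, and $\mathcal P$ is the semidefinite least-squares problem (SDLS). For $\gamma=0$ it is a linear semidefinite optimization problem (SDO).

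Higham [13] and Malick [18] treated SDLS by projection and dual methods. Daili and Achache [11] proved that a short-step method with full Nesterov-Todd (NT) steps solves it in $\mathcal O(\sqrt n\log(n/\varepsilon))$ iterations. Later path-following methods for related problems have bounds of the same order [6], [10]. With the current bounds for matrix multiplication, one iteration of [11] costs $n^{a+2+a^2/8+o(1)}$ operations on dense data when $m=n^a\ge n$.

More is known for SDO. Jiang et al. [15] and Huang et al. [14] maintain the Newton system by low-rank updates. Song and Zhang gave a barrier with parameter nearly linear in $m$ [22], and then the fastest known solver for $m\ge n$ [21]. The latter needs $n^{13/4+o(1)}$ operations for $m=\Theta(n)$, and its stated bounds are at least $n^2m^{5/4}$ throughout $n\le m\le n^2$. These solvers use the linearity of the objective, and the usual reformulation of SDLS as an SDO has $\Theta(n^2)$ variables.

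In this paper we improve the bound of [11] under the assumptions made there. For $m=n^a$, $1\le a\le2$, our algorithm needs $\mathcal O(\max\{n^{1/4},(m/n)^{1/2}\}\log(n\mu_0/\varepsilon))$ iterations, and all its iterates are exactly feasible. Our iterations contain an inner procedure, so the decisive comparison is the total expected cost, inner work included. Apart from logarithmic factors, it is

$$n^{e(a)+o(1)},\qquad e(a)=a+2+\max\{1/4,\ a^2/8\},$$

in the model of computation described below. This is smaller than the earlier bounds for SDLS when $1\le a<2$, and smaller than the bounds of [21] for SDO when $1<a<2$. For SDO it ties with [21] at the two endpoints.

The proof has three ingredients.

- A positive semidefinite correction of trace $\mathcal O(K)$ lets one full NT step do the work of about $\sqrt K$ short steps. The correction can be computed from solutions of the Newton system that are accurate only in the spectral norm.
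- Such a solution can be estimated from about $Kn+m$ sampled entries of each constraint matrix. The additive dependence on $m$ gives the gain over [21].
- Rounding the spectrum of the scaling matrix makes low-rank updates possible in the presence of the quadratic term.

Several ideas come from earlier work. Our one-sided neighborhood is modelled on that of Ai and Zhang [2], and our target on Darvay's square-root direction [12]. Jiang, Kyng and Zöcklein [16] take long steps in linear optimization by running mirror descent with a fixed factorization. Our inner procedure is a matrix multiplicative weights method [4]. The entry sampling law and its implementation follow [21], which adapts a sampler of [8]. Lazy updating of a scaling is due to [9], [15], and the diagonalization of the quadratic term is as in [23].

We write $\|\cdot\|_2$ for the spectral norm, $x_+=\max\{x,0\}$, and $\operatorname{cond}$ for the spectral condition number. Scalar functions act on symmetric matrices through their eigenvalues. The symbol $\mathcal O^*$ hides a factor $n^{o(1)}$ that is independent of $\varepsilon$ and of the data. The cost of multiplying an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix is $\mathrm{MM}(n_1,n_2,n_3)$. Up to such factors it is symmetric in its arguments, and $\mathrm{MM}(n,n,n)=n^\omega$.

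Real arithmetic, elementary functions and random draws have unit cost. As in [15], a spectral decomposition of order $n$ is treated as exact and charged $\mathcal O^*(n^\omega)$; see [5] for its numerical counterpart. The same charge applies to QR factorization and inversion. Rounding errors are not analyzed.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 compares operation counts, and Section 5 concludes.

## 2. The primal-dual IP algorithm for SDLS

A triple $(X,y,Z)$ is *strictly feasible* if it satisfies the equations of $\mathcal P$ and $\mathcal D$ and $X,Z\succ0$. Its duality gap is $X\bullet Z$, so $f(X)-p^*\le X\bullet Z$. We make two assumptions.

- **(A1)** The matrices $A_i$ are linearly independent. In particular, $m\le n^2$.
- **(A2)** A strictly feasible triple $(X_0,y_0,Z_0)$ is known with $X_0\bullet Z_0\le16n\mu_0$, where $\mu_0=\lambda_{\min}(X_0Z_0)$.

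The starting condition of [11] implies (A2). Indeed, it places the eigenvalues of $X_0Z_0/\mu$ in $[2-\sqrt3,2+\sqrt3]$ for some $\mu>0$, and $(2+\sqrt3)^2<16$. We take $0<\varepsilon\le\mu_0$ and put

$$\Gamma=\log\big(n\operatorname{cond}(X_0)\,\mu_0/\varepsilon\big).$$

### 2.1. The neighborhood of the central path

Fix a parameter $K\in[1,n]$ and set

$$\eta=\frac1{100},\qquad t=\frac1{1000}\sqrt{\frac Kn},\qquad\rho=t\sqrt n,\qquad\Lambda=2000\rho^2=\frac K{500}.$$

For $\mu>0$ let $v_i=(\lambda_i(XZ)/\mu)^{1/2}$. The neighborhood $\mathcal N(\mu)$ consists of the strictly feasible triples with

$$\min_iv_i\ge1-\frac1{200},\qquad\sum_i(1-v_i)_+^2\le\rho^2,\qquad\sum_iv_i^2\le16n.\tag{2.1}$$

By (A2), the starting point lies in $\mathcal N(\mu_0)$.

### 2.2. The corrected NT search directions

Let $P_*=X^{1/2}(X^{1/2}ZX^{1/2})^{-1/2}X^{1/2}$ be the NT matrix, so that $P_*ZP_*=X$. We work with an approximation $P=Q\operatorname{Diag}(p)Q^\top$, with $Q$ orthogonal, such that

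$$e^{-\eta}P_*\preceq P\preceq e^\eta P_*.\tag{2.2}$$

Put $G=Q\operatorname{Diag}(p)^{1/2}$ and

$$\tilde X=\frac{G^{-1}XG^{-\top}}{\sqrt\mu},\qquad\tilde Z=\frac{G^\top ZG}{\sqrt\mu},\qquad S=(G^{-1}P_*G^{-\top})^{1/2}.$$

Then $S^2\tilde ZS^2=\tilde X$. Hence $V:=S\tilde ZS=S^{-1}\tilde XS^{-1}$, and the eigenvalues of $V$ are the $v_i$. The eigenvalues of $S$ lie in $[e^{-\eta/2},e^{\eta/2}]$. Consequently, for $Y\in\mathbb S^n$ and in both the spectral and the Frobenius norm,

$$\|S^{\pm1}YS^{\pm1}\|\le e^\eta\|Y\|,\qquad\|SYS-S^{-1}YS^{-1}\|\le2(e^\eta-1)\|Y\|\le3\eta\|Y\|.\tag{2.3}$$

Let $\bar A_i=G^\top A_iG$. For a right-hand side $M\in\mathbb S^n$, the scaled Newton system is

$$\begin{cases}\gamma\operatorname{Diag}(p)D_X\operatorname{Diag}(p)-D_Z-\sum_ih_i\bar A_i=0,\\ \bar A_i\bullet D_X=0,\quad i=1,\dots,m,\\ D_X+D_Z=M.\end{cases}\tag{2.4}$$

The full step

$$X_+=X+\sqrt\mu\,GD_XG^\top,\qquad y_+=y+\sqrt\mu\,h,\qquad Z_+=Z+\sqrt\mu\,G^{-\top}D_ZG^{-1}\tag{2.5}$$

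preserves the equations of $\mathcal P$ and $\mathcal D$. The first two lines of (2.4) give

$$D_X\bullet D_Z=\gamma\sum_{k,l}p_kp_l(D_X)_{kl}^2\ge0.\tag{2.6}$$

To solve (2.4), define

$$(\mathcal JY)_{kl}=\frac{Y_{kl}}{1+\gamma p_kp_l},\qquad B_i=\mathcal J\bar A_i,\qquad\mathcal BY=(B_i\bullet Y)_{i=1}^m,\qquad H_{ij}=\bar A_i\bullet B_j.$$

By (A1) we have $H\succ0$, and

$$h=-H^{-1}\mathcal BM,\qquad D_X=\mathcal JM-\mathcal TM,\qquad\text{where }\mathcal T=\mathcal B^*H^{-1}\mathcal B.\tag{2.7}$$

Since $\mathcal J^2\preceq\mathcal J$, we have $\mathcal B\mathcal B^*\preceq H$. Thus $\mathcal T$ is self-adjoint, has rank at most $m$, and has its eigenvalues in $[0,1]$.

We aim at the target $V+R=\max\{I,(1-t)V\}$. Equivalently, $R=N-tV$ with $N=(I-(1-t)V)_+$. Put $R_X=SRS$ and $R_Z=S^{-1}RS^{-1}$.

A *correction* is a pair $L=(L_1,L_2)$ of positive semidefinite matrices. Its directions solve (2.4) with

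$$M=M(L)=R_X+R_Z+L_1+L_2.$$

They can be written as

$$D_X=R_X+D+L_1,\qquad D_Z=R_Z-D+L_2,\tag{2.8}$$

where $D=D(L)=(\mathcal J-\mathcal T)M(L)-R_X-L_1$ is affine in $L$. By (2.6), the function

$$\Psi(L)=D_X\bullet D_Z+t\,(L_1\bullet\tilde Z+L_2\bullet\tilde X)+\tfrac14\|D\|_F^2$$

is convex, and each of its three terms is nonnegative. We call $L$ *admissible* if

$$\operatorname{Tr}(L_1+L_2)\le\Lambda,\qquad\|D\|_2\le2\eta,\qquad\Psi(L)\le\|R\|_F^2+\rho^2.\tag{2.9}$$

### 2.3. Algorithm

Set $\alpha=1/(2\cdot10^5K)$ and $T=\lceil2\cdot10^5\log(22n)/\alpha\rceil=\mathcal O(K\log n)$. No attempt is made to optimize the constants.

**Procedure Correct**

Set $\Theta_0=0$. For $j=0,\dots,T-1$:

- let $W_j=20n+e^{-\alpha\eta j}\operatorname{Tr}(e^{\Theta_j}+e^{-\Theta_j})$;
- let $L_1^j=\Lambda e^{-\alpha\eta j}e^{\Theta_j}/W_j$ and $L_2^j=\Lambda e^{-\alpha\eta j}e^{-\Theta_j}/W_j$;
- compute $\hat D_j$ by the formula for $D(L^j)$, replacing $\mathcal TM(L^j)$ by the estimate of Section 3.2;
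- set $\Theta_{j+1}=\Theta_j+\alpha\hat D_j$.

Return $\bar L=T^{-1}\sum_jL^j$.

**Algorithm 1**

Start with $(X,y,Z)=(X_0,y_0,Z_0)$ and $\mu=\mu_0$. While $16n\mu>\varepsilon$:

- obtain $P$ satisfying (2.2), the matrices $Q^\top A_iQ$, and $H^{-1}$ as in Section 3.4;
- call Correct and test (2.9) by one exact solution of (2.4), repeating with fresh randomness until $\bar L$ is admissible;
- take the full step (2.5) with $M=M(\bar L)$;
- set $\mu:=(1-t/2)\mu$.

## 3. The analysis of the algorithm

We use three known results.

**Fact 1** ([7], Section 6.1). *The function $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$ is a metric on positive definite matrices, invariant under congruence and inversion. The geometric mean satisfies $d(A\#B,A'\#B')\le\frac12(d(A,A')+d(B,B'))$.*

**Fact 2** ([19]). *For symmetric $\Theta$ and $E$,*
$$\log\operatorname{Tr}e^{\Theta+E}\le\log\operatorname{Tr}e^\Theta+\frac{e^\Theta\bullet E}{\operatorname{Tr}e^\Theta}+\frac12\|E\|_2^2.$$

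**Fact 3** ([24]). *There is an absolute constant $c_0$ such that, for independent centered random matrices $Y_i\in\mathbb S^n$,*
$$\mathbb E\Big\|\sum_iY_i\Big\|_2^2\le c_0\log^2(2n)\Big(\Big\|\sum_i\mathbb EY_i^2\Big\|_2+\mathbb E\max_i\|Y_i\|_2^2\Big).$$

In Sections 3.1–3.3, the current point lies in $\mathcal N(\mu)$ and (2.2) holds.

### 3.1. Feasibility of the full step

**Lemma 3.1.** *We have $\|N\|_F\le2\rho$ and $\|R\|_F^2\le17\rho^2$. Moreover, every correction satisfies*
$$\Psi(L)+\tfrac14\|D\|_F^2+(L_1-L_2)\bullet D-\eta\operatorname{Tr}(L_1+L_2)\le\|R\|_F^2+\frac{\rho^2}{100}+L_1\bullet L_2.\tag{3.1}$$

*Proof.* The eigenvalues of $N$ lie between $0$ and $(1-v_i)_++t$. Those of $R$ have absolute value at most $\max\{(1-v_i)_+,tv_i\}$. With (2.1), this gives the two norm bounds and also $e^\eta\|N\|_2\le0.006e^\eta\le\eta$.

Expanding $D_X\bullet D_Z$ by (2.8), and using $R_X\bullet R_Z=\|R\|_F^2$, we get
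$$D_X\bullet D_Z+\|D\|_F^2+(L_1-L_2)\bullet D=\|R\|_F^2+D\bullet(R_Z-R_X)+L_1\bullet R_Z+L_2\bullet R_X+L_1\bullet L_2.$$
By (2.3),
$$D\bullet(R_Z-R_X)\le\tfrac12\|D\|_F^2+\tfrac92\eta^2\|R\|_F^2\le\tfrac12\|D\|_F^2+\rho^2/100.$$
Finally, $R_X=SNS-t\tilde X\preceq\eta I-t\tilde X$, and likewise $R_Z\preceq\eta I-t\tilde Z$. Substituting these bounds yields (3.1). $\square$

**Lemma 3.2.** *If $L$ is admissible, then $(X_+,y_+,Z_+)\in\mathcal N((1-t/2)\mu)$. The NT matrix $P_*^+$ of the new point satisfies $d(P_*,P_*^+)\le\sqrt K$.*

*Proof.* From (2.9) and Lemma 3.1 we have $\|D\|_F^2\le4\Psi(L)\le72\rho^2$, so $\|D\|_F\le9\rho$. Write $\tilde X_+=\tilde X+D_X$ and $\tilde Z_+=\tilde Z+D_Z$.

*The first two conditions of (2.1).* Put $D_1=S^{-1}DS^{-1}$ and $D_2=SDS$. Since $V+R\succeq I$,
$$\tilde X_+\succeq S(I+D_1)S\succ0,\qquad\tilde Z_+\succeq S^{-1}(I-D_2)S^{-1}\succ0.$$
The new point is therefore strictly feasible. The ordered eigenvalues of a product of two positive definite matrices are monotone in each factor. Hence
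$$\lambda_i(\tilde X_+\tilde Z_+)\ge\lambda_i\big((I+D_1)(I-D_2)\big)=1+\lambda_i(F),$$
where
$$F=-D_1^2+(I+D_1)^{1/2}(D_1-D_2)(I+D_1)^{1/2}.$$
By (2.3) and $\|D\|_2\le0.02$, we have $\|F\|\le0.06\|D\|$ in both norms. Thus $\|F\|_2\le1/200$ and $\|F\|_F\le\rho$. Decreasing $\mu$ increases the $v_i$, and $(1-v)_+\le(1-v^2)_+$. So the new values satisfy $(1-v_i^+)_+\le|\lambda_i(F)|$, which proves both conditions.

*The third condition.* By (2.8),
$$\tilde X_+\bullet\tilde Z_+=\|V\|_F^2+2V\bullet R+D\bullet(\tilde Z-\tilde X)+\big(L_1\bullet\tilde Z+L_2\bullet\tilde X+D_X\bullet D_Z\big).$$
The last bracket is at most $\Psi(L)/t\le(\|R\|_F^2+\rho^2)/t$. Since $R+tV=N$,
$$2V\bullet R+\|R\|_F^2/t=\|N\|_F^2/t-t\|V\|_F^2.$$
Also, (2.3) gives $D\bullet(\tilde Z-\tilde X)\le9\rho\cdot3\eta\cdot4\sqrt n=1.08\,tn$. Altogether,
$$\tilde X_+\bullet\tilde Z_+\le16(1-t)n+5tn+1.08\,tn\le16(1-t/2)n.$$

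*Movement of the scaling.* Let $X'=\tilde X+R_X+D$. We have $\tilde X\succeq0.98I$, $X'\succeq S^2+D\succeq I/2$, and $X'\succeq(1-t)\tilde X-2\eta I\succeq\tilde X/2$. As $|\log x|\le2|x-1|$ for $x\ge1/2$,
$$d(\tilde X,X')\le\frac2{0.98}\|R_X+D\|_F\le27\rho.$$
As $\log^2(1+x)\le x$ for $x\ge0$,
$$d(X',\tilde X_+)^2\le\operatorname{Tr}(X'^{-1}L_1)\le2\Lambda\le(64\rho)^2.$$
Hence $d(X,X_+)\le91\rho\le\sqrt K$. The same argument gives $d(Z,Z_+)\le\sqrt K$. Since $P_*=X\#Z^{-1}$, Fact 1 finishes the proof. $\square$

### 3.2. Sampled solution of the Newton system

Let $Y\in\mathbb S^n$ and $\nu\ge\|Y\|_F^2$. Draw the position $(k,l)$ with probability

$$w_{kl}=\frac14\Big(\frac{Y_{kl}^2}\nu+\frac1{n^2}\Big),\tag{3.2}$$

and output $(Y_{kl}/w_{kl})(e_ke_l^\top+e_le_k^\top)/2$. With the remaining probability, output $0$. A *$(q,\nu)$-sample* of $Y$ is the average of $q$ independent outputs. It has mean $Y$. When $\nu=0$ we define it to be $0$.

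**Lemma 3.3.** *Let $\hat Y$ be a $(q,\nu)$-sample of $Y$, with $q\ge n$. Then $\operatorname{Var}(\hat Y\bullet F)\le4\nu\|F\|_F^2/q$ for all $F\in\mathbb S^n$. For every self-adjoint linear map $\mathcal E$ on $\mathbb S^n$ that does not increase the Frobenius norm,*
$$\mathbb E\|\mathcal E(\hat Y-Y)\|_2^2\le13c_0\log^2(2n)\,\frac{\nu n}q.$$

*Proof.* Let $Y'$ be a single output. Then
$$\mathbb E(Y'\bullet F)^2=\sum_{k,l}Y_{kl}^2F_{kl}^2/w_{kl}\le4\nu\|F\|_F^2,$$
which gives the first claim.

For a unit vector $x$, put $F_l=(xe_l^\top+e_lx^\top)/2$, so that $\|F_l\|_F\le1$. Then
$$x^\top\mathbb E\big[(\mathcal EY')^2\big]x=\sum_{l=1}^n\mathbb E(Y'\bullet\mathcal EF_l)^2\le4\nu n.$$
Centering can only decrease this second moment. Further, $w_{kl}\ge|Y_{kl}|/(2n\sqrt\nu)$ by the arithmetic-geometric mean inequality. Therefore $\|\mathcal E(Y'-Y)\|_2\le(2n+1)\sqrt\nu\le3n\sqrt\nu$. Fact 3 bounds the required expectation by $c_0\log^2(2n)(4\nu n/q+9\nu n^2/q^2)$, and $q\ge n$. $\square$

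We estimate $\mathcal TM$ in three steps, with

$$q=\big\lceil156\,c_0Kn\log^2(2n)\big\rceil+m+n.$$

1. Take a $(q,\|M\|_F^2)$-sample $\hat M$ of $M$.
2. Compute $g=\mathcal B\hat M$, $\hat h=H^{-1}g$ and $\nu'=g^\top\hat h$.
3. Return a $(q,\nu')$-sample $\hat Y$ of $Y=\mathcal B^*\hat h=\mathcal T\hat M$.

The third step is well defined because $\|Y\|_F^2\le\hat h^\top H\hat h=\nu'$.

**Lemma 3.4.** *The estimate satisfies $\mathbb E\hat Y=\mathcal TM$ and $\mathbb E\|\hat Y-\mathcal TM\|_2^2\le\|M\|_F^2/K$.*

*Proof.* Both samples are conditionally unbiased, which gives the mean. The map $\mathcal T$ has at most $m$ nonzero eigenvalues, all in $[0,1]$. Applying the first claim of Lemma 3.3 to its orthonormal eigenmatrices gives
$$\mathbb E\nu'=\mathbb E(\hat M\bullet\mathcal T\hat M)\le(1+4m/q)\|M\|_F^2\le5\|M\|_F^2.$$
Now write $\hat Y-\mathcal TM=\mathcal T(\hat M-M)+(\hat Y-Y)$. Apply the second claim of Lemma 3.3 to the first term with $\mathcal E=\mathcal T$, and conditionally to the second term with $\mathcal E$ the identity. The expected squared norm is at most $2\cdot13c_0\log^2(2n)(n/q)(1+5)\|M\|_F^2\le\|M\|_F^2/K$. $\square$

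Forming $Y$ in step 3 would cost $mn^2$ operations. The sampler of [8], [21] avoids this. We include the argument for completeness.

**Lemma 3.5.** *Suppose that the $B_i$ and $H^{-1}$ are stored. After $\mathcal O^*(mn^2)$ operations of preprocessing, $T$ adaptively chosen estimates can be produced with $\mathcal O^*(n^2+m^2+Kmn)$ operations each. They can be coupled with estimates having exactly the law above so that all coincide with probability at least $9/10$.*

*Proof.* Steps 1 and 2 cost $\mathcal O^*(n^2+qm+m^2)$. In step 3, a single entry of $Y$ costs $\mathcal O(m)$. To realize (3.2), choose a uniform position with probability $1/4$. With probability $1/2$, run a routine that returns $(k,l)$ with probability $Y_{kl}^2/(2\nu')$, and otherwise returns nothing. It remains to construct this routine with cost $\mathcal O^*(m)$.

Regard $\mathcal B^*$ as an $n^2\times m$ matrix, and place its rows at the leaves of a binary tree of depth $d_0=\lceil2\log_2n\rceil$. Draw a normalized random sign matrix $\Omega$ with $\mathcal O(\log^3n)$ rows and $n^2$ columns. At each node, with leaf set $I$, store the product $\Omega_I\mathcal B^*_I$ of the corresponding columns and rows. Summing from the leaves upwards takes $\mathcal O^*(mn^2)$ operations.

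Call $\Omega$ *accurate for* $\hat h$ if $\|\Omega_I\mathcal B_I^*\hat h\|^2$ is within a factor $e^{\pm1/(4d_0)}$ of $\|\mathcal B_I^*\hat h\|^2$ at every node. For fixed $\hat h$, this fails with probability at most $1/(10T)$, by the Johnson-Lindenstrauss lemma [1] and a union bound.

The routine descends from the root, choosing each child with probability proportional to its estimated squared norm. If both estimates vanish, it returns nothing. On reaching $(k,l)$, it knows the probability $\pi_{kl}$ of the path taken, and it accepts with probability $\min\{1,Y_{kl}^2/(2\nu'\pi_{kl})\}$. If $\Omega$ is accurate and $Y\ne0$, then
$$\pi_{kl}\ge e^{-1/2}Y_{kl}^2/\|Y\|_F^2\ge Y_{kl}^2/(2\nu').$$
So the output has exactly the required law. This is also true when $Y=0$.

Finally, consider an ideal run that draws directly from (3.2). Its queries $\hat h$ are independent of $\Omega$. The real run can be coupled to agree with it until the first ideal query for which $\Omega$ is inaccurate. Such a query occurs with probability at most $1/10$. $\square$

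### 3.3. Computation of the correction

**Lemma 3.6.** *Correct returns an admissible correction with probability at least $4/5$. Including the test of (2.9), it costs*
$$\mathcal O^*(mn^2+Km^2+K^2mn+Kn^\omega)$$
*operations.*

*Proof.* The cost follows from Lemma 3.5 and (2.7), since each of the $T$ steps also needs one spectral decomposition. By Lemma 3.5, it suffices to prove success with probability $9/10$ in the ideal run.

By construction, $\operatorname{Tr}(L_1^j+L_2^j)\le\Lambda$ and
$$L_1^j\bullet L_2^j\le\frac{\Lambda^2n}{(20n)^2}=\frac{K\rho^2}{100n}\le\frac{\rho^2}{100}.\tag{3.3}$$
Also $\|M(L^j)\|_F\le2e^\eta\sqrt{17}\rho+\Lambda\le K$. Put $D^j=D(L^j)$ and $\xi_j=\hat D_j-D^j$. By Lemma 3.4, conditionally on the past, $\mathbb E\xi_j=0$ and $\mathbb E\|\xi_j\|_2^2\le K$. The parameters satisfy
$$\Lambda\alpha K=\frac{\rho^2}{100},\qquad\frac{\Lambda\log(22n)}{\alpha T}\le\frac{\rho^2}{100},\qquad\Lambda\sqrt{\frac KT}\le\frac{\rho^2}{100},\qquad\frac32\Lambda\alpha\le\frac14.\tag{3.4}$$

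Apply Fact 2 to the block diagonal matrix with blocks $\Theta_j-\alpha\eta jI$, $-\Theta_j-\alpha\eta jI$ and $\log(20n)$. This gives
$$\log\frac{W_{j+1}}{W_j}\le\frac\alpha\Lambda\Big[(L_1^j-L_2^j)\bullet\hat D_j-\eta\operatorname{Tr}(L_1^j+L_2^j)\Big]+\frac{3\alpha^2}2\big(\|D^j\|_F^2+\|\xi_j\|_2^2+\eta^2\big).$$
Here $W_0=22n$. Writing $\operatorname{avg}$ for the average over $j<T$, we also have $\log W_T\ge\alpha T(\|\operatorname{avg}\hat D_j\|_2-\eta)_+$.

Sum over $j$, multiply by $\Lambda/(\alpha T)$, and insert (3.1), (3.3) and (3.4). The term $\frac14\|D^j\|_F^2$ in (3.1) absorbs $\frac32\Lambda\alpha\|D^j\|_F^2$. Since $D$ is affine and $\Psi$ is convex, we obtain
$$\Psi(\bar L)+\Lambda\big(\|D(\bar L)\|_2-\eta\big)_+\le\|R\|_F^2+0.04\rho^2+\Xi,\tag{3.5}$$
where
$$\Xi=\big|\operatorname{avg}(L_1^j-L_2^j)\bullet\xi_j\big|+\Lambda\|\operatorname{avg}\xi_j\|_2+\tfrac32\Lambda\alpha\operatorname{avg}\|\xi_j\|_2^2.$$

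The first term of $\Xi$ has expectation at most $\Lambda\sqrt{K/T}$, by orthogonality of martingale differences. For the second, apply Fact 2 to the partial sums of $\alpha\operatorname{Diag}(\xi_j,-\xi_j)$. The linear terms have mean zero, so
$$\alpha T\,\mathbb E\|\operatorname{avg}\xi_j\|_2\le\log(2n)+\alpha^2TK/2.$$
The third term has expectation at most $\frac32\Lambda\alpha K$. By (3.4), $\mathbb E\Xi\le0.04\rho^2$.

Markov's inequality gives $\Xi\le0.4\rho^2$ with probability at least $9/10$. In that event, the right side of (3.5) is at most $\|R\|_F^2+\rho^2\le18\rho^2$. Both terms on the left are nonnegative and $18\rho^2/\Lambda<\eta$, so (2.9) holds. $\square$

### 3.4. Updating the scaling

By the *record* of $P$ we mean $Q$, $p$, the matrices $\hat A_i=Q^\top A_iQ$, and $H$ and $H^{-1}$. The $B_i$ are obtained from it in $\mathcal O(mn^2)$ operations. Note that

$$H_{ij}=\sum_{k,l}\frac{p_kp_l}{1+\gamma p_kp_l}(\hat A_i)_{kl}(\hat A_j)_{kl}\tag{3.6}$$

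does not depend on which eigenbasis of $P$ is used. Define

$$U(u)=m\,\mathrm{MM}(n,n,u)+\mathrm{MM}(m,nu,m),\qquad U_K=\max_{K\le u\le n}\sqrt{n/u}\;U(u).$$

**Lemma 3.7.** *Records of matrices $P$ satisfying (2.2) can be supplied to all iterations of Algorithm 1 with $\mathcal O^*(\Gamma^{3/2}U_K)$ operations in total, plus $\mathcal O^*(mn^2+n^\omega)$ per iteration.*

*Proof.* By Lemma 3.2, every iterate lies in its neighborhood. There are $s_{\max}=\mathcal O(\sqrt{n/K}\,\Gamma)$ iterations, numbered from $0$. Let $r_0=\lceil\log_2\sqrt{n/K}\rceil$ and $\delta=\eta/(2r_0+2)$.

We construct $P_s$ with eigenvalues in the grid $\{e^{\delta i}:i\in\mathbb Z\}$. It will be within a factor $e^{\pm\epsilon_s}$ of the NT matrix $P_*(s)$ in the semidefinite order. Here $\epsilon_s=(2\beta_s+1)\delta\le\eta$, where $\beta_s$ is the number of ones among the last $r_0$ binary digits of $s$.

*The number of distinct eigenvalues.* Feasibility gives $(X-X_0)\bullet(Z-Z_0)=\gamma\|X-X_0\|_F^2\ge0$. Hence $X\bullet Z_0+X_0\bullet Z\le32n\mu_0$. It follows that
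$$X\preceq32n\mu_0Z_0^{-1}\preceq32nX_0,\qquad X\succeq\frac\mu2Z^{-1}\succeq\frac\mu{64n\mu_0}X_0.$$
Moreover, $\mu>\varepsilon/(16n)$ and $\operatorname{cond}(P_*)\le\operatorname{cond}(V)\operatorname{cond}(X)\le8\sqrt n\operatorname{cond}(X)$. So $\log\operatorname{cond}(P_*)=\mathcal O(\Gamma)$, and each $P_s$ has at most $\ell=\mathcal O(\Gamma\log n)$ distinct eigenvalues.

*Construction of $P_s$.* If $2^{r_0}$ divides $s$, round the eigenvalues of $P_*(s)$ to the grid and compute the record from scratch. This costs $\mathcal O^*(U(n))$ and happens $\mathcal O(\Gamma)$ times.

Otherwise, let $2^r$ be the largest power of two dividing $s$. Put $s'=s-2^r$ and $P=P_{s'}$, so that $\epsilon_s=\epsilon_{s'}+2\delta$. Only $r_0+1$ earlier records need to be kept at any time. Lemma 3.2 gives $d(P_*(s'),P_*(s))\le2^r\sqrt K$.

Let $P^{-1/2}P_*(s)P^{-1/2}=\sum_if_ix_ix_i^\top$ be a spectral decomposition. By the Courant-Fischer theorem, the ordered $f_i$ are within a factor $e^{\pm\epsilon_{s'}}$ of the ordered eigenvalues of $P_*(s')^{-1}P_*(s)$. Thus the set $I$ of indices with $|\log f_i|>\epsilon_{s'}+\delta$ has at most $4^rK/\delta^2$ elements. The matrix
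$$P'=P+\sum_{i\in I}(f_i-1)P^{1/2}x_ix_i^\top P^{1/2}$$
is within a factor $e^{\pm(\epsilon_{s'}+\delta)}$ of $P_*(s)$.

Project the range of $P'-P$ onto each eigenspace of $P$, and let $\mathcal U$ be the sum of these projections. Then
$$\dim\mathcal U\le u_r:=\min\{n,\lceil4^rK\ell/\delta^2\rceil\}.$$
Both $P$ and $P'$ leave $\mathcal U$ invariant, and they agree on $\mathcal U^\perp$. We obtain $P_s$ by rounding the eigenvalues of $P'$ on $\mathcal U$ to the grid. It has the required accuracy.

*Updating the record.* First apply at most $u_r$ Householder reflections, each within one eigenspace of $P$, so that $\mathcal U$ is spanned by columns of $Q$. This changes neither $p$ nor $H$. Then rotate these columns into eigenvectors of $P_s$.

Each of the two orthogonal transformations differs from the identity by a matrix of rank at most $u_r$, and they are found with $\mathcal O^*(n^\omega)$ operations. Applying them to all $\hat A_i$ costs $\mathcal O^*(m\,\mathrm{MM}(n,n,u_r))$.

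The second transformation changes only those terms of (3.6) in which $k$ or $l$ indexes a column spanning $\mathcal U$. Hence the new matrix is $H+Y_1Y_1^\top-Y_2Y_2^\top$, where $Y_1$ and $Y_2$ have at most $2nu_r$ columns. If $2nu_r\le m$, update the inverse by two applications of the Woodbury formula. Otherwise invert directly. In both cases the cost is $\mathcal O^*(\mathrm{MM}(m,nu_r,m))$.

*Total cost.* For each $r<r_0$, the number of such updates is at most
$$s_{\max}/2^r=\mathcal O\big(\Gamma\sqrt{n/(4^rK)}\big)=\mathcal O^*\big(\Gamma^{3/2}\sqrt{n/u_r}\big).$$
Each costs $\mathcal O^*(U(u_r))$ beyond the per-iteration work, and $K\le u_r\le n$. Summing over the $\mathcal O(\log n)$ values of $r$ proves the lemma. $\square$

### 3.5. Iteration bound and total cost

**Theorem 3.1.** *Assume (A1) and (A2), and let $1\le K\le n$ and $0<\varepsilon\le\mu_0$. With probability one, Algorithm 1 returns a strictly feasible triple with $X\bullet Z\le\varepsilon$ after at most*
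$$\Big\lceil2000\sqrt{n/K}\,\log(16n\mu_0/\varepsilon)\Big\rceil$$
*iterations. In the model of Section 1, its expected number of operations is*
$$\mathcal O^*\Big(\Gamma^{3/2}U_K+\Gamma\sqrt{n/K}\,\big(mn^2+Km^2+K^2mn+Kn^\omega\big)\Big).\tag{3.7}$$

*Proof.* Only admissible corrections are used. By Lemma 3.2, every iterate therefore lies in $\mathcal N(\mu)$, and $X\bullet Z\le16n\mu$. After $s$ iterations, $\mu\le e^{-st/2}\mu_0$, which gives the iteration bound. By Lemma 3.6, the expected number of calls to Correct in an iteration is at most $5/4$. Lemmas 3.6 and 3.7 now give (3.7). $\square$

Theorem 3.1 does not depend on any particular bound for matrix multiplication. To evaluate it, we use the following bounds over the reals. They are proved in the recent preprints [25], [3], which extend the bound $\omega\le9/4$ of [20]:

$$\mathrm{MM}(n,n^k,n)\le\begin{cases}n^{2+o(1)},&0\le k\le1/2,\\ n^{1+k+1/(4k)+o(1)},&k\ge1/2.\end{cases}\tag{3.8}$$

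**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $m=n^a$ with $1\le a\le2$, and take $K=\min\{\sqrt n,\,n^2/m\}$. Then Algorithm 1 performs*
$$\mathcal O\big(\max\{n^{1/4},(m/n)^{1/2}\}\log(n\mu_0/\varepsilon)\big)$$
*iterations. With (3.8), its expected number of operations is at most*
$$n^{e(a)+o(1)}\,\Gamma^{3/2},\qquad e(a)=a+2+\max\{1/4,\ a^2/8\}.$$

*Proof.* We have $\sqrt{n/K}=\max\{n^{1/4},(m/n)^{1/2}\}$. Each of $Km^2$, $K^2mn$ and $Kn^\omega$ is $\mathcal O^*(mn^2)$. So the second term of (3.7) has exponent $a+2+\max\{1/4,(a-1)/2\}$. This is at most $e(a)$, because $a^2/8-(a-1)/2=(a-2)^2/8$.

To bound $U_K$, write $u=n^\kappa\ge K$, and consider first $\sqrt{n/u}\,m\,\mathrm{MM}(n,n,u)$. For $\kappa\le1/2$ it is $\mathcal O^*(\sqrt{n/K}\,mn^2)$, which has just been bounded. For $1/2\le\kappa\le1$, its exponent is at most $a+3/2+\kappa/2+1/(4\kappa)$. This function of $\kappa$ is convex and equals $a+9/4$ at both endpoints.

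Next, apply (3.8) with $m$ in place of $n$ and $k=(1+\kappa)/a\ge1/2$. The exponent of $\sqrt{n/u}\,\mathrm{MM}(m,nu,m)$ is at most
$$a+\frac32+\frac\kappa2+\frac{a^2}{4(1+\kappa)}.$$
This is convex on $[0,1]$, with endpoint values $a+3/2+a^2/4$ and $a+2+a^2/8$. Both are at most $e(a)$ because $a\le2$. $\square$

For SDLS, strong convexity shows that the output also satisfies $\|X-X^*\|_F\le\sqrt{2\varepsilon}$, where $X^*$ is the optimal solution.

## 4. Comparison of operation counts

We compare exponents of $n$ for dense data and $m=n^a$, using (3.8) for all methods and ignoring logarithmic factors.

Forming the matrix (3.6) once has exponent $a+2+a^2/8$. The algorithm of [11] therefore has exponent $a+5/2+a^2/8$. Alternatively, SDLS can be rewritten as an SDO of order $3n$ with $\Theta(n^2)$ variables, which [14] or [21] solves with exponent $9/2$. A cutting-plane method [17] applied to the dual has exponent $2a+2$, which is never the smallest of these three.

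For SDO, the best exponent in [21] is $2+5a/4$ on $[1,3/2]$, $1/2+9a/4$ on $[3/2,8/5]$, and $a+5/2$ on $[8/5,2]$. It is at least $2+5a/4$ throughout, whereas $e(a)<2+5a/4$ for $1<a<2$.

| $a$ | $1$ | $5/4$ | $3/2$ | $8/5$ | $7/4$ | $2$ |
|---|---|---|---|---|---|---|
| SDLS, algorithm of [11] | 3.625 | 3.945 | 4.281 | 4.42 | 4.633 | 5 |
| SDLS rewritten as SDO | 4.5 | 4.5 | 4.5 | 4.5 | 4.5 | 4.5 |
| SDO only [21] | 3.25 | 3.563 | 3.875 | 4.1 | 4.25 | 4.5 |
| **SDLS and SDO, Corollary 3.1** | **3.25** | **3.5** | **3.781** | **3.92** | **4.133** | **4.5** |

Table 1. Exponents of the total cost.

For $a\ge\sqrt2$, the exponent of the whole run equals that of one iteration of [11].

The input assumptions of [21] differ from ours: that paper assumes bounds on dual points and needs no starting point. For an SDO with a known bound on its primal feasible set, the standard embedding used in [15] adds two rows and columns and one constraint. It provides a start with $X_0=I$ and $Z_0$ close to $I$, which satisfies (A2). The original equations then hold approximately, as they do in [15] and [21].

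## 5. Conclusion and future work

Starting from a strictly feasible point near the central path, corrected full NT steps solve SDLS with $n\le m\le n^{3/2}$ in $\mathcal O(n^{1/4}\log(n\mu_0/\varepsilon))$ iterations. For $m=n^a$ with $1\le a\le2$, and up to logarithmic factors, the expected total cost is smaller than that of the short-step method by a factor $n^{3/8-o(1)}$ at $a=1$, rising to $n^{1/2-o(1)}$ for $a\ge\sqrt2$. These factors are computed with (3.8).

The results are asymptotic. The constants are large, and we make no claim about practical performance. It remains to reach the cost of one Newton system for SDLS when $1\le a<\sqrt2$, to replace $\Gamma^{3/2}$ by $\log(n\mu_0/\varepsilon)$, and to analyze the method in finite precision.
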